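# Optimal Adaptive Inference for the Probability of Necessary and Sufficient Causation with Many Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilities of necessary causation (PN) and sufficient causation (PS) are standard measures of causal attribution. Tian and Wu (2024) derived their efficiency bounds under monotonicity and under conditional independence, and found monotonicity to be the less informative assumption for PN. These bounds make no use of the inequality that monotonicity imposes on the observed risks. We determine what that inequality is worth when $n$ observations are spread over $d$ strata with unknown propensity scores. We find, up to constants, the shortest possible length of a uniformly valid confidence interval as a function of $n$, $d$ and the size of PN. A single interval attains this length without knowing the size of PN. When PN is zero, root-$n$ length is possible up to $d\asymp n^{2/3}$, and the length vanishes whenever $d=o(n^{3/2})$. For PN of moderate size, the thresholds are $\sqrt n\log n$ and $n\log n$. Under conditional independence the latter thresholds apply even to a randomized trial with equal risks in both arms. The ordering of the two assumptions can therefore be reversed by a power of $n$.

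## 1 Introduction

Causal attribution asks whether an exposure brought about an event that has already happened. In practice this involves two tasks. One is to establish that the exposure caused some of the observed cases, and the other is to measure what share of them it caused. Both require adjustment for confounders, and even a modest list of discrete confounders creates a very large number of strata.

Pearl (1999) and Tian and Pearl (2000) studied the identification of PN and PS, and Cuellar and Kennedy (2020) estimated projections of the covariate-specific PN. Tian and Wu (2024) obtained efficient estimators under strong ignorability combined with either monotonicity or conditional independence of the potential outcomes. Comparing efficiency bounds, they concluded that conditional independence is the more informative assumption for PN. In their stroke application they assumed monotonicity and tested whether PN is zero.

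Besides identifying PN, monotonicity says that no stratum has a negative risk difference. This restriction does not enter the efficiency bound, and it suggests a question. If the strata are too numerous for the nuisance functions to be estimated well, how much does monotonicity help with inference, and is it still the less informative assumption?

This paper makes three contributions.

1. We determine the optimal length of a confidence interval over the distributions with PN at most $b$, for all $n$, $d$ and $b\in[0,3/4]$. The upper and lower bounds match, including logarithmic factors, and one interval is optimal for every $b$. It rests on the fact that, under monotonicity, the bias due to sparse strata is bounded by an estimable quantity.
2. We show that distinguishing PN $=0$ from PN $\ge\varepsilon$ takes of order
$$\varepsilon^{-2}+\min\{d^{3/4}\varepsilon^{-1},\,d^{2/3}\varepsilon^{-4/3}\}$$
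observations. A simple test attains this order, whereas the Mantel–Haenszel statistic alone does not.
3. We obtain the optimal worst-case length under conditional independence. Neither a known propensity score nor equal risks in the two arms improves it.

The closest work in causal inference is Zeng et al. (2024). For the average treatment effect with $d$ strata, they proved an error bound of order $n^{-1/2}+d/n$ and a lower bound of order $n^{-1/2}+d/(n\log n)$, with faster rates when effect homogeneity is assumed. The latter expression is also the worst case of our rate, as polynomial approximation theory suggests (Jiao et al., 2015; Wu and Yang, 2016). Our contribution is the dependence on $b$ and the adaptation to it, with coverage maintained under arbitrary heterogeneity. Adaptive intervals under shape constraints are known in other models (Cai et al., 2013).

There are also close relatives in distribution testing. Canonne et al. (2018) showed that testing independence of two binary variables given a $d$-valued one, against all alternatives at a fixed distance, takes of order $d^{6/7}$ observations. This is our null hypothesis, and we show that $d^{2/3}$ is the correct order in the monotone model. The expression $d^{2/3}\varepsilon^{-4/3}$ also arises in two-sample testing (Chan et al., 2014). Canonne et al. (2022) found, up to a logarithmic factor, a similar interpolation between testing and estimation for total variation distance.

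Section 2 gives the setup. Section 3 presents the lower bound and the proposed interval, and Section 4 establishes optimality and compares the two assumptions. Section 5 treats PS, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup

### 2.1 Notation

We observe $n\ge2$ independent copies of $(X,A,Y)$. Here $X\in\{1,\dots,d\}$ is the stratum, $A$ is a binary cause, and $Y=AY^1+(1-A)Y^0$ is a binary outcome with potential outcomes $Y^0,Y^1$. PN is $P(Y^0=0\mid A=1,Y=1)$ and PS is $P(Y^1=1\mid A=0,Y=0)$. Write
$$p_x=P(X=x),\qquad e_x=P(A=1\mid X=x),\qquad \mu_{ax}=P(Y=1\mid A=a,X=x),$$
$$\tau_x=\mu_{1x}-\mu_{0x},\qquad \pi=P(A=1,Y=1),\qquad m=\min(n,d).$$
The $p_x$ are arbitrary and may be zero.

Fix $\eta\in(0,1/5]$ and $\alpha\in(0,1/8]$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\eta$ and $\alpha$.

### 2.2 Identifiability Assumptions

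**Assumption 1 (Strong Ignorability).** $(Y^0,Y^1)\perp A\mid X$, and $\eta\le e_x\le1-\eta$ for all $x$.

**Assumption 2 (Monotonicity).** $Y^0\le Y^1$.

**Assumption 3 (Conditional Independence).** $Y^0\perp Y^1\mid X$.

**Lemma 1 (Identifiability; Tian and Wu, 2024, Lemma 1).** *PN equals $\beta$ under Assumptions 1 and 2, and equals $\beta_{\rm inde}$ under Assumptions 1 and 3, where*
$$\beta=\frac1\pi\sum_xp_xe_x\tau_x,\qquad \beta_{\rm inde}=\frac1\pi\sum_xp_xe_x\mu_{1x}(1-\mu_{0x}).$$

Let $\mathcal P$ be the set of observed distributions with $\eta\le e_x\le1-\eta$ and $\pi\ge\eta$. Let $\mathcal M$ be the subset on which $\tau_x\ge0$ for all $x$. Every member of $\mathcal P$ is compatible with Assumptions 1 and 3, and $\mathcal M$ consists of those compatible with Assumptions 1 and 2.

An interval $I$ is *honest* over a model if it covers its target with probability at least $1-\alpha$ under every distribution in the model. Its length is denoted by $|I|$.

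## 3 Proposed Method

We first give a lower bound on the length of honest intervals, and then construct an interval that attains it.

### 3.1 Lower Bounds for PN

For $b\in[0,1]$, put $\ell=\ell(b)=\log(3+nb/\sqrt m)$ and
$$\rho(b)=\min\left\{1,\ \frac1{\sqrt n}+\sqrt{\frac d{n\ell}\,\min\Big(b+\frac{\sqrt m}n,\ \frac d{n\ell}\Big)}\right\}.$$

**Theorem 1 (Lower Bounds).** *For all $n$, $d$ and $b\in[0,3/4]$:*

*(a) For every test of $\{P\in\mathcal M:\beta\le b\}$ against $\{P\in\mathcal M:\beta\ge b+c\rho(b)\}$, the two maximal error probabilities sum to at least $1/2$.*

*(b) Every interval $I$ for $\beta$ that is honest over $\mathcal M$ satisfies*
$$\sup_{P\in\mathcal M:\ \beta\le b}E_P|I|\ge c\rho(b).$$

Table 1 shows the three regimes of the rate. For any fixed $b>0$, the factor $\ell$ grows like $\log n$.

**Table 1.** Order of $\rho(b)$, before truncation at one.

| Size of PN | Optimal length |
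|---|---|
| $b\le\sqrt m/n$ | $n^{-1/2}+\min\{d^{3/4}/n,\ d^{1/2}/n^{3/4}\}$ |
| $\sqrt m/n\le b\le d/(n\ell)$ | $n^{-1/2}+\sqrt{bd/(n\ell)}$ |
| $b\ge d/(n\ell)$ | $n^{-1/2}+d/(n\ell)$ |

### 3.2 Proposed Interval

Draw $N\sim\text{Poisson}(n/2)$ independently of the data and use the first $N$ observations. If $N>n$, we report $[0,1]$. Moments below are computed as though the sample continued indefinitely.

The numbers $N_{ax}$ of retained units with $A=a$ and $X=x$ are then independent Poisson variables with means
$$\lambda_{1x}=np_xe_x/2,\qquad \lambda_{0x}=np_x(1-e_x)/2.$$
We have $\beta=S/D$, where $S=\sum_x\lambda_{1x}\tau_x$ and $D=n\pi/2$. The number $\hat D$ of exposed cases is Poisson with mean $D$.

Let $\hat\tau_x$ be the difference between the exposed and unexposed sample means of $Y$ in stratum $x$, with $\hat\tau_x=0$ if either arm is empty. Set
$$T=\sum_xN_{1x}\hat\tau_x.$$
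Then $T/\hat D$ is Tian and Wu's estimator under monotonicity, fitted with saturated models and without cross-fitting. Its numerator misses the contribution of strata that have no unexposed units.

To reduce this bias, and to measure what remains, we use the entire function
$$r(z)=\Big(\frac{\sin\sqrt z}{\sqrt z}\Big)^6,\qquad r(0)=1.$$
For real $z\ge0$, each of $r(z)$, $zr(z)$ and $z^2r(z)$ lies in $[0,1]$. For an integer $K\ge1$, define weights $u_K$ and $v_K$ by
$$\exp(z)\,r(Kz)=\sum_{j\ge0}u_K(j)\frac{z^j}{j!},\qquad \exp(z)\,Kz\,r(Kz)=\sum_{j\ge0}v_K(j)\frac{z^j}{j!}.$$
In particular, $u_K(0)=1$ and $v_K(0)=0$. Related signed weights on small counts appear in Orlitsky et al. (2016) and, for treatment effects, in Lee and Weidner (2021).

**Lemma 2 (Weights).** *If $J\sim\text{Poisson}(\lambda)$, then $Eu_K(J)=r(K\lambda)$ and $Ev_K(J)=K\lambda\,r(K\lambda)$. For $j\ge1$, both $|u_K(j)|$ and $|v_K(j)|$ are at most $\exp(6K)/j$.*

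Define
$$U_K=\sum_xN_{1x}\hat\tau_x\,u_K(N_{0x}),\qquad V_K=\sum_xN_{1x}\hat\tau_x\,v_K(N_{0x}).$$
We estimate $S$ by $T-U_K$. Write $B_K=S-E(T-U_K)$ and $M_K=EV_K$.

**Proposition 1 (An Estimable Bound on the Bias).** *For $P\in\mathcal M$:*

*(a)* $\displaystyle 0\le B_K\le\sqrt{\frac{dM_K}{\eta K}}$ *and* $\displaystyle 0\le M_K\le\min\Big(S,\frac d{\eta K}\Big)$.

*(b)* $\operatorname{Var}T\le n/\eta$, *and both* $\operatorname{Var}U_K$ *and* $\operatorname{Var}V_K$ *are at most* $12m\exp(12K)/\eta^2$.

Part (a) is where monotonicity enters. Risk differences cannot cancel, so a large bias forces a large value of $M_K$, which the data can reveal. Algorithm 1 widens the interval accordingly. Sizing a confidence set by an estimate of the estimator's own error follows Robins and van der Vaart (2006), among others.

**Algorithm 1 (Proposed Interval).**

**Step 1.** Draw $N$. If $N>n$, return $\hat I=[0,1]$.

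**Step 2.** Compute $\hat D$, $T$, $U_K$ and $V_K$ for $K=1,\dots,\lceil\log(3+n)\rceil$. Set
$$z_0=2\sqrt{n/(\alpha\eta)},\qquad z_K=\eta^{-1}\exp(7K)\sqrt{12m/\alpha}.$$

**Step 3.** Let $I_K$ be the set of $s\in[0,1]$ such that
$$-(2z_0+z_K)\ \le\ s\hat D-(T-U_K)\ \le\ 2z_0+z_K+\sqrt{\frac{d\,(V_K+z_K)_+}{\eta K}}.$$

**Step 4.** Return $\hat I=\bigcap_KI_K$. An empty interval has length zero.

## 4 Theoretical Properties

### 4.1 Coverage and Optimality

**Theorem 2 (Honesty and Adaptation).** *The interval $\hat I$ is honest for $\beta$ over $\mathcal M$. For all $n$, $d$ and $b\in[0,1]$,*
$$\sup_{P\in\mathcal M:\ \beta\le b}E_P|\hat I|\le C\rho(b).$$

The interval does not depend on $b$, so it attains the bound in Theorem 1(b) simultaneously for all $b\le3/4$.

It also attains the testing bound. Reject $\beta\le b$ when $\hat I$ contains a point at least $b+\Delta$. The type I error is at most $\alpha+C\rho(b)/\Delta$, and the type II error against $\beta\ge b+\Delta$ is at most $\alpha$.

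Evaluating $\rho$ at $b=0$ and at the "more likely than not" threshold $b=1/2$ gives the following result.

**Corollary 1 (Number of Strata).** *Consider intervals that are honest over $\mathcal M$, as $n\to\infty$.*

*(a) The maximal expected length over $\{\beta=0\}$ can be $O(n^{-1/2})$ if and only if $d=O(n^{2/3})$. It can tend to zero if and only if $d=o(n^{3/2})$.*

*(b) Over $\{\beta\le1/2\}$, the corresponding conditions are $d=O(\sqrt n\log n)$ and $d=o(n\log n)$.*

Thus there is a wide range of $d$ in which a fixed positive PN can be detected, although PN cannot be estimated consistently over the model.

### 4.2 Testing for the Absence of Causation

The hypothesis $\beta=0$ admits a simpler test, which uses the full sample and needs neither $d$ nor $\eta$. In this subsection, $N_{ax}$ and $\hat\tau_x$ are computed from all $n$ observations. For weights $w_x$, let
$$Z_w=\frac{\sum_xw_x\hat\tau_x}{\sigma_w},\qquad \sigma_w^2=\sum_xw_x^2\Big(\frac1{N_{1x}}+\frac1{N_{0x}}\Big).$$
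The sums run over strata containing both arms, and $Z_w=0$ if there are none. Let $Z_{\rm MH}$ use the weights $N_{1x}N_{0x}/(N_{1x}+N_{0x})$ of Mantel and Haenszel (1959), and let $Z_{\rm eq}$ use $w_x=1$.

**Theorem 3 (Optimal Test).** *Reject $\beta=0$ when*
$$\max(Z_{\rm MH},Z_{\rm eq})>\kappa,\qquad \kappa=\sqrt{\log(2/\alpha)/2}.$$
*Over $\mathcal M$, this test has level at most $\alpha$. Its power is at least $1-\alpha$ whenever*
$$\beta\ge C\big(n^{-1/2}+d^{1/2}m^{1/4}/n\big).$$

Together with Theorem 1(a), this gives the sample size stated in Section 1, for all $\varepsilon$ below a constant. The equally weighted statistic cannot be omitted.

**Proposition 2 (Limitation of Mantel–Haenszel Weights).** *Let $n\to\infty$ with $2\le d\le n$ and $\varepsilon=o(d^{1/2}n^{-3/4})$. There are distributions in $\mathcal M$ with $\beta\ge\varepsilon$ under which $Z_{\rm MH}$ has the same normal limit as under a fixed distribution with $\beta=0$.*

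For example, when $d\asymp n^{2/3}$, the statistic $Z_{\rm MH}$ can miss any PN of smaller order than $n^{-5/12}$. The combined test detects a PN of order $n^{-1/2}$.

### 4.3 Comparison of the Two Assumptions

Let $\mathcal N\subset\mathcal M$ consist of the distributions with $e_x=1/2$ and $\mu_{0x}=\mu_{1x}$ for all $x$. These are balanced randomized trials with equal risks in the two arms. Put
$$\bar\rho=\min\Big\{1,\ \frac1{\sqrt n}+\frac d{n\log n}\Big\}.$$

**Theorem 4 (Conditional Independence).**

*(a) Run Algorithm 1, deleting the units with $A=1$ and $Y=0$ after Step 1. The resulting interval is honest for $\beta_{\rm inde}$ over $\mathcal P$ and has expected length at most $C\bar\rho$.*

*(b) Every interval $I$ for $\beta_{\rm inde}$ that is honest over $\mathcal N$ satisfies $\sup_{P\in\mathcal N}E_P|I|\ge c\bar\rho$.*

Like Tian and Wu, we compare the assumptions at the same observed distribution. Take $d=n$. Under monotonicity, $\hat I$ has expected length $O(n^{-1/4})$ throughout $\mathcal N$, without using the propensity score. Under conditional independence, every honest interval has expected length at least $c/\log n$ somewhere in $\mathcal N$, even if the propensity score is known. This reverses the ordering given by the efficiency bounds.

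The role of the propensity score differs too. When it is known, inverse probability weighting estimates $\beta$ at the root-$n$ rate for every $d$, as in Robins and Ritov (1997). By Theorem 4, the same knowledge leaves the optimal order of length for $\beta_{\rm inde}$ unchanged.

## 5 Extension to the Probability of Sufficient Causation

Replace $(A,Y)$ by $(1-A,1-Y)$. The new potential outcomes are $\tilde Y^0=1-Y^1$ and $\tilde Y^1=1-Y^0$. This relabeling preserves each of Assumptions 1–3 and turns PS into PN.

**Corollary 2 (Optimal Inference for PS).** *Replace the condition $\pi\ge\eta$ by $P(A=0,Y=0)\ge\eta$. Then Theorems 1–4 hold for PS, with the procedures applied to the relabeled data.*

## 6 Conclusion

We have determined how the precision of inference on PN and PS depends on their size when there are many strata. Monotonicity makes it possible to bound the bias from sparse strata using the data. As a result, establishing causation takes polynomially fewer observations than measuring it, and monotonicity can be much more informative than conditional independence.

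The results concern rates. The constants in Algorithm 1 are conservative, and practical use would require sharper calibration. The lower bound covers $b\le3/4$, and we have not studied adaptation to values of PN near one. The sharp dependence on $\eta$, which matters for rare outcomes and weak overlap, is also left open.

## Appendix

### Two Indistinguishable Priors

The construction combines moment matching, as in Wu and Yang (2016), with the use of heavier elements to mask lighter ones, as in Batu et al. (2000).

Describe a stratum by an intensity $\lambda\ge0$ and a table $q$. A table is a probability vector on the cells $(A,Y)=(1,1),(1,0),(0,1),(0,0)$. In the *Poisson experiment*, all cell counts are independent Poisson variables, with mean vector $\lambda q$ in each stratum.

Normalizing the intensities gives a distribution $P$. Given the total count, the observations in random order are independent draws from $P$. If the total intensity is at least $4n$, Chebyshev's inequality shows that the total count is below $n$ with probability at most $1/n$. Any test based on $n$ observations can then be run in the Poisson experiment, with each error increased by at most $1/n$.

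Let $c_0$ be a small absolute constant. Take an integer $K\ge0$ and $t>0$, put $a=t/d$, and assume
$$(K+1)a\le2c_0,\qquad t\le c_0n,\qquad t^2/d\le c_0^2\exp(K)\sqrt m.\tag{1}$$
For $j=-K,\dots,K$, define
$$h_0=a,\qquad h_j=a+\frac{j^2}{100K}\quad(j\ne0),\qquad \omega_j=\binom{2K}{K+j}\Big/\binom{2K}K\le1.$$
For small $c_0$,
$$\delta:=\sum_{j\ne0}a/h_j\le330Ka\le1/2.\tag{2}$$

Fix two tables $q',q''$ with average $q^*$. Under the prior $\Pi_i$, $i=0,1$, draw each of $d-1$ strata independently as follows.

- With probability $\omega_j(a/h_j)^2/4$, the stratum has *kind* $j$ and intensity $h_j$. Its table is $q^*$ if $i+j$ is odd. Otherwise its table is $q'$ or $q''$ with equal probability.
- With probability $m/(4d)$, its intensity is standard exponential and its table is uniform.
- With the remaining probability, its intensity is zero.

By (2), these probabilities are well defined.

**Lemma 3.** *Assume (1), with $c_0$ sufficiently small.*

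*(a) Under either prior, $\sum_xE\lambda_x\le n/2$ and $\sum_xE\lambda_x^2\le n$. The vector $E(\lambda q)$ is the same under both priors.*

*(b) The two marginal distributions of the counts are within $0.1$ in total variation.*

*Proof.* (a) The two sums are at most $t(1+\delta)/4+m/4$ and $(2K+1)at/4+m/2$, respectively. Now apply (1). The last assertion holds because $q^*=(q'+q'')/2$.

(b) Let $F_i$ be the marginal distribution of one stratum's count vector $k$, and let $s$ be the sum of its entries. Then $F_1(k)-F_0(k)=g(s)W(k)$, where
$$g(s)=\frac{a^2}{4\,s!}\sum_j(-1)^j\omega_jh_j^{s-2}\exp(-h_j),$$
$$W(k)=\text{Mult}(k;s,q^*)-\tfrac12\text{Mult}(k;s,q')-\tfrac12\text{Mult}(k;s,q''),$$
and Mult denotes the multinomial probability. We have $W(k)=0$ when $s\le1$. For each $s$, the values $|W(k)|$ sum to at most 2.

The exponential component gives $F_0(k)\ge\frac m{4d}\,2^{-s-1}4^{-s}$. Therefore
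$$\chi^2(F_1\Vert F_0)\le\frac{32d}m\sum_{s\ge2}8^sg(s)^2\le\frac{32d}m\Big(\sum_{s\ge2}3^s|g(s)|\Big)^2.\tag{3}$$

For $0\le l<K$, the sum $\sum_j(-1)^j\omega_jh_j^l$ vanishes, because it is a multiple of the $2K$-th difference of a polynomial of degree $2l$ in $j$. For every $l\ge0$, its absolute value is at most $(2K+1)H^l$, where $H=\max_jh_j\le(K+1)/100$.

Expand $\exp(-h_j)$, use $s!\ge(s-2)!$, and collect terms of total degree $l$. This gives
$$\sum_{s\ge2}3^s|g(s)|\le\frac{9a^2}4(2K+1)\sum_{l\ge K}\frac{(4H)^l}{l!}.$$
The last sum is at most $\exp\{-3K+4H\exp(3)\}\le\exp(1-2K)$. The whole expression is therefore at most an absolute constant times $a^2\exp(-K)$.

By (1) and (3), $d\,\chi^2(F_1\Vert F_0)$ is at most an absolute constant times $c_0^4$. The divergence between the product distributions is at most $\exp\{d\,\chi^2(F_1\Vert F_0)\}-1$. Taking $c_0$ small proves (b). ∎

### Proof of Theorem 1

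*Choice of parameters.* If $nb\le\sqrt m$, take
$$K=0,\qquad t=c_0\min\{d^{1/2}m^{1/4},\,n\}.$$
Otherwise take
$$K=\lceil\ell\rceil,\qquad t=c_0\min\{\sqrt{nbd/K},\ d/K,\ n\}.$$
Since $nb\le\exp(\ell)\sqrt m$, condition (1) holds in both cases. Moreover,
$$Kat\le c_0^2nb,\qquad \rho(b)\lesssim n^{-1/2}+t/n.\tag{4}$$

*The case $t<4000\sqrt n$.* Here $\rho(b)\lesssim n^{-1/2}$. Use one stratum with $e_x=\mu_{1x}=1/2$ and $\mu_{0x}=(1-\beta)/2$. Compare $\beta=b$ with $\beta=b+c_1/\sqrt n$, where $c_1\le1/8$. Both values of $\mu_{0x}$ lie in $[1/16,1/2]$, so the Kullback–Leibler divergence between the samples is $O(c_1^2)$. For small $c_1$, Pinsker's inequality proves (a).

*The case $t\ge4000\sqrt n$.* By (1), both $n$ and $d$ exceed 4000. Use the priors above with
$$q'=(\tfrac23,0,\tfrac13,0),\qquad q''=(0,\tfrac13,0,\tfrac23),\qquad q^*=(\tfrac13,\tfrac16,\tfrac16,\tfrac13).$$
The tables $q'$, $q''$ and the uniform table have $\tau=0$, whereas $q^*$ has $e\tau=1/6$. All propensity scores lie in $[1/3,2/3]$.

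Add one nonrandom stratum, common to both priors. It has intensity $4n$, propensity score $1/2$, exposed risk 1 and risk difference $\tau_*\in[0,1]$, chosen below. Then
$$\beta=(2n\tau_*+S')/D',$$
where $S'=\sum_x\lambda_xe_x\tau_x$ over the random strata and $D'$ is the total intensity of exposed cases.

By Lemma 3(a), $D'$ has the same mean $\bar D\in[2n,5n/2]$ under both priors. By Chebyshev's inequality, with prior probability at least $0.98$ we have both $|D'-\bar D|\le10\sqrt n$ and total intensity at most $5n$. On this event $\pi\ge2/5$, so $P\in\mathcal M$.

Under $\Pi_0$, only odd kinds contribute to $S'$, so $ES'\le t\delta/24\le14Kat$. Hence
$$S'\le s_0:=1400Kat$$
with probability at least $0.99$. For small $c_0$, (1) and (4) give $s_0\le\min(nb,t/100)$.

Under $\Pi_1$, with probability at least $0.99$ there are at least $d/8$ strata of kind 0. Each contributes $a/6$, so $S'\ge t/48$.

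Choose $\tau_*$ by
$$2n\tau_*=b(\bar D-10\sqrt n)-s_0.$$
The right side lies in $[0,2n]$, because $s_0\le nb$ and $b\le3/4$. With $\Pi_0$-probability at least $0.97$, we have $P\in\mathcal M$ and $\beta\le b$. With $\Pi_1$-probability at least $0.97$, we have $P\in\mathcal M$ and
$$\beta-b\ge\frac{t/48-t/100-20\sqrt n}{5n}\ge\frac t{1000n}\gtrsim\rho(b).$$
By Lemma 3(b) and the Poisson reduction, the maximal errors of any test sum to at least $0.9-2(0.03+1/n)>1/2$. This proves (a).

*Part (b).* Let $\Delta$ be the separation in (a), and reject when $I$ contains a point at least $b+\Delta$. The type II error is at most $\alpha$. The type I error is at most $\alpha+\sup_{\beta\le b}P(|I|\ge\Delta)$. By (a), this supremum is at least $1/2-2\alpha\ge1/4$, which proves (b). ∎

### Proof of Lemma 2

The expectations follow by multiplying the defining series at $z=\lambda$ by $\exp(-\lambda)$.

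On the circle $|z|=j$, put $y=|\operatorname{Im}\sqrt z|$. Then $\operatorname{Re}z=j-2y^2$ and $|\sin\sqrt{Kz}|\le\exp(\sqrt K\,y)$. Both generating functions are therefore bounded in modulus by
$$j^{-2}\exp(j-2y^2+6\sqrt K\,y)\le j^{-2}\exp(j+9K/2).$$
Cauchy's coefficient estimate and $j!\le\exp(1-j)j^{j+1/2}$ now bound both weights by $\exp(1+9K/2)j^{-3/2}\le\exp(6K)/j$. ∎

### Proof of Proposition 1

Apart from the Poisson structure, this proof and the next use only
$$0\le\tau_x\le1,\qquad \lambda_{1x}\le\lambda_{0x}/\eta,\qquad \sum_x(\lambda_{0x}+\lambda_{1x})\le n/2,\qquad D\ge\eta n/2.\tag{5}$$
Strata with $\lambda_{0x}=0$ are empty and are omitted.

(a) Given the counts, $\hat\tau_x$ is unbiased when both arms are present. Write $r_x=r(K\lambda_{0x})$. Since $1-u_K(0)=v_K(0)=0$, Lemma 2 and independence give
$$B_K=\sum_x\lambda_{1x}\tau_xr_x,\qquad M_K=\sum_x\lambda_{1x}\tau_x\,K\lambda_{0x}\,r_x.$$
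All terms are nonnegative. By the Cauchy–Schwarz inequality,
$$B_K^2\le M_K\sum_x\frac{\lambda_{1x}\tau_xr_x}{K\lambda_{0x}}\le\frac{dM_K}{\eta K}.$$
The inequality $zr(z)\le1$ gives $M_K\le S$, and $z^2r(z)\le1$ gives $M_K\le d/(\eta K)$.

(b) The strata are independent, so we consider one and drop its index. For $j\ge1$ we have $1/j\le2/(j+1)$ and $1/j^2\le6/\{(j+1)(j+2)\}$. Hence
$$E[N_0^{-1};N_0>0]\le\min(1,2/\lambda_0),\qquad E[N_0^{-2};N_0>0]\le\min(1,6/\lambda_0^2).$$

On $\{N_0>0\}$,
$$N_1\hat\tau-\lambda_1\tau=N_1(\hat\tau-\tau)+\tau(N_1-\lambda_1).$$
Given the counts, the first term has mean zero and variance at most $N_1/4+N_1^2/(4N_0)$. On $\{N_0=0\}$, the left side equals $-\lambda_1\tau$. It follows that
$$\operatorname{Var}(N_1\hat\tau)\le\frac{\lambda_1}4+\frac{\lambda_1+\lambda_1^2}4\min\Big(1,\frac2{\lambda_0}\Big)+\lambda_1+\lambda_1^2\exp(-\lambda_0)\le\frac{2\lambda_1}\eta.$$
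Summing gives $\operatorname{Var}T\le n/\eta$.

By Lemma 2 and $|\hat\tau|\le1$, a summand of $U_K$ or $V_K$ has second moment at most
$$\exp(12K)(\lambda_1+\lambda_1^2)\min(1,6/\lambda_0^2)\le12\eta^{-2}\exp(12K)\min(1,\lambda_0).$$
Finally, $\sum_x\min(1,\lambda_{0x})\le m$. ∎

### Proof of Theorem 2

*Coverage.* Consider the event that $\hat D$ and $T$ are within $z_0$ of their means and that, for every $K$, both $U_K$ and $V_K$ are within $z_K$ of theirs. By Chebyshev's inequality, it fails with probability at most
$$\alpha/2+2\alpha\sum_{K\ge1}\exp(-2K)<\alpha.$$
We have
$$\beta\hat D-(T-U_K)=B_K+\beta(\hat D-D)-(T-ET)+(U_K-EU_K).$$
On the event, $M_K\le V_K+z_K$, so Proposition 1(a) shows that $\beta\in I_K$ for every $K$. Returning $[0,1]$ when $N>n$ cannot reduce coverage.

*Length.* The events $\{N>n\}$ and $\{\hat D<\eta n/4\}$ have probability $O(1/n)$. Also, $E(V_K+z_K)_+\le M_K+2z_K$. For each $K$ used in the algorithm, Jensen's inequality gives
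$$nE|\hat I|\lesssim\sqrt n+z_K+\sqrt{d(M_K+z_K)/K}.\tag{6}$$

If $d\le\sqrt n$, take $K=1$. Then $M_1+z_1\lesssim d$, so the right side of (6) is $O(\sqrt n)$.

If $d>\sqrt n$ and $\beta\le b$, take $K=\lceil\ell/35\rceil$ and put $Q=\min(nb+\sqrt m,\,d/\ell)$. Proposition 1(a) gives $M_K\lesssim Q$. We also have $z_K\lesssim\sqrt m\exp(\ell/5)$, which we bound in two ways.

- Since $\sqrt m\exp(\ell)=3\sqrt m+nb$, we get $z_K\lesssim nb+\sqrt m$.
- Since $\ell\le\log(3+n)$, we have $\ell\exp(\ell/5)\lesssim n^{1/4}\le\sqrt d$. Hence $z_K\lesssim d/\ell$.

Thus $z_K\lesssim Q\le\sqrt{Qd/\ell}$, and (6) yields
$$nE|\hat I|\lesssim\sqrt n+\sqrt{Qd/\ell}.$$
Together with $|\hat I|\le1$, this proves the theorem. ∎

### Proof of Theorem 3

Set $w_x=0$ in strata lacking an arm, and let $G_w=\sum_xw_x\tau_x$. Condition on all the $(X_i,A_i)$. If $\sigma_w>0$, Hoeffding's inequality shows that each of the events
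$$\{Z_w>G_w/\sigma_w+\kappa\},\qquad\{Z_w<G_w/\sigma_w-\kappa\}$$
has probability at most $\exp(-2\kappa^2)=\alpha/2$. In $\mathcal M$, $\beta=0$ forces $\tau_x=0$ whenever $p_x>0$. This proves the level.

For power, it suffices that one choice of weights satisfies $G_w>2\kappa\sigma_w$ with probability at least $1-\alpha/2$. Put $\lambda_x=np_x$, so that $\sum_x\lambda_x\tau_x\ge\eta n\beta$. There are two cases.

*Strata with $\lambda_x\ge1$ contribute at least half of this sum.* Use the Mantel–Haenszel weights, for which $\sigma_w^2=\sum_xw_x\le n/4$. Conditioning on the stratum size gives
$$Ew_x=e_x(1-e_x)\{\lambda_x-1+(1-\lambda_x/n)^n\}.$$
The expression in braces is convex in $\lambda_x$, vanishes at 0, and is at least $1/4$ at 1. It is therefore at least $\lambda_x/4$ when $\lambda_x\ge1$, and so $EG_w\gtrsim n\beta$.

Changing one observation changes $G_w$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}G_w\le n$. Chebyshev's inequality completes this case when $\beta\ge Cn^{-1/2}$.

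*Strata with $\lambda_x<1$ contribute at least half.* Use equal weights, for which $\sigma_w^2\le2m$. In these strata,
$$Ew_x\ge n(n-1)p_x^2e_x(1-e_x)(1-p_x)^{n-2}\gtrsim\lambda_x^2.$$
Since $0\le\tau_x\le1$, the Cauchy–Schwarz inequality gives
$$EG_w\gtrsim\sum_{\lambda_x<1}(\lambda_x\tau_x)^2\gtrsim(n\beta)^2/d.$$

Nondecreasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Hence $\operatorname{Var}G_w\le EG_w$. Chebyshev's inequality completes the proof when $(n\beta)^2/d\ge C^2\sqrt m$ and $C$ is large. ∎

### Proof of Proposition 2

Let every propensity score be $1/2$. Give one stratum probability $1-\varepsilon$ and both risks $1/2$. Give each other stratum probability $\varepsilon/(d-1)$, with $\mu_{0x}=0$ and $\mu_{1x}=1$. Then $\beta=2\varepsilon/(1+\varepsilon)\ge\varepsilon$.

The small strata add the same nonnegative amount to the numerator of $Z_{\rm MH}$ and to $\sigma_w^2$. Its expectation is at most
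$$\sum_{x\text{ small}}E(N_{1x}N_{0x})\le\frac{n^2\varepsilon^2}{4(d-1)}=o(\sqrt n).$$
The central limit theorem in the large stratum now gives $Z_{\rm MH}\to N(0,1/4)$ in distribution. The same limit holds when $\varepsilon=0$. ∎

### Proof of Theorem 4

(a) After the deletion, the counts are still independent Poisson variables. The exposed intensity becomes $\lambda_{1x}\mu_{1x}$ and the exposed risk becomes 1, so the risk difference is $1-\mu_{0x}\ge0$. The quantity $D$ is unchanged, $S/D$ equals $\beta_{\rm inde}$, and (5) holds. The proof of Theorem 2 therefore applies with $b=1$, and $\rho(1)\asymp\bar\rho$.

(b) Take $K=\lceil\log(3+n)\rceil$ and $t=c_0\min(d/K,n)$. Then (1) holds and $\bar\rho\lesssim n^{-1/2}+t/n$. Let $C_1$ be a large absolute constant.

If $t<C_1\sqrt n$, use one stratum with propensity score $1/2$ and common risk either $1/2$ or $1/2+c_1/\sqrt n$. Here $\beta_{\rm inde}$ is one minus the common risk, and the two-point argument of Theorem 1 applies.

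Otherwise, use Lemma 3 with
$$q'=(\tfrac12,0,\tfrac12,0),\qquad q''=(0,\tfrac12,0,\tfrac12),$$
so that $q^*$ is uniform. Add one stratum with intensity $4n$ and the uniform table. Every table has propensity score $1/2$ and equal risks.

Write $\beta_{\rm inde}=S''/D''$, where $S''=\sum_x\lambda_xe_x\mu_{1x}(1-\mu_{0x})$ and $D''\ge n$ is the total intensity of exposed cases. Per unit of intensity, $q^*$ contributes $1/8$ to $S''$, while $q'$ and $q''$ contribute nothing. By (2),
$$E_{\Pi_1}S''-E_{\Pi_0}S''=\frac{(d-1)a}{32}\sum_j(-1)^j\omega_j\frac a{h_j}\ge\frac t{128}.$$

The mean $\bar D\le3n/2$ of $D''$ is common to both priors, and $S''$ and $D''$ each have variance at most $n$. With $\Pi_i$-probability at least $0.97$, both are within $10\sqrt n$ of their means and the total intensity is at most $5n$. On this event $\pi\ge1/5$, so $P\in\mathcal N$, and
$$\big|\beta_{\rm inde}-E_{\Pi_i}S''/\bar D\big|\le20/\sqrt n.$$
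For large $C_1$, the two ranges of $\beta_{\rm inde}$ are separated by at least $ct/n\gtrsim\bar\rho$. By Lemma 3(b) and the Poisson reduction, the maximal errors of any test between them sum to at least $1/2$. The argument for Theorem 1(b) then gives the bound on expected length. ∎
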